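\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\Ilow}{I^{\mathrm{low}}}
\newcommand{\Ihigh}{I^{\mathrm{high}}}

\title{A short analysis of weighted completion time minimization\\ for capacitated parallel machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jobs with durations, demands for one resource, and weights are available at time zero. They must be scheduled without preemption on $M$ identical unit-capacity machines so as to minimize the weighted sum of completion times. Cohen, Cohen and Zaks showed that the Weighted Smallest Volume First (WSVF) rule is a $\bigl(1+\frac{1}{1-\alpha}\bigr)$-approximation when all demands are at most $\alpha<1$. Their main theorem states that a hybrid version of the rule is a $(4+o(1/M))$-approximation for arbitrary demands and $M\ge2$. We prove both theorems, for the same algorithms, from two one-paragraph arguments that use no outside result. The shorter proof also gives better ratios: $\max\{2,\frac1{1-\alpha}\}$ for WSVF, and $3+1/\lfloor\frac{M+1}{3}\rfloor\le4$ for the hybrid algorithm. The same two arguments yield an elementary $10$-approximation for a single machine.
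\end{abstract}

\section{Introduction}

This paper is about scheduling on capacitated machines. Such a machine may run several jobs at once, as long as their combined demand stays within its capacity. A cloud server that divides its memory among clients is the standard example. The objective is the weighted sum of completion times, and an algorithm is a $\rho$-approximation if its cost never exceeds $\rho$ times the optimal cost.

The case in which every job occupies a whole machine is classical. Smith~\cite{smith} showed that the Weighted Shortest Processing Time (WSPT) rule is optimal on one machine. For parallel machines, Eastman, Even and Isaacs~\cite{eei} gave an upper bound on the cost of WSPT and a lower bound on the optimum, and Kawaguchi and Kyan~\cite{kk} found the exact ratio $(1+\sqrt2)/2$.

For capacitated machines, Im, Naghshnejad and Singhal~\cite{ins} obtained a constant ratio when all weights are equal. Cohen, Cohen and Zaks~\cite{ccz} treated arbitrary weights. They proved that the Weighted Smallest Volume First (WSVF) rule has ratio at most $1+\frac1{1-\alpha}$ when all demands are at most $\alpha<1$ \cite[Theorem~1]{ccz}. Their main theorem states a ratio of $4+o(1/M)$ for Hybrid-WSVF, a combination of WSVF and WSPT, on $M\ge2$ machines with arbitrary demands \cite[Theorem~9]{ccz}. Our purpose is to give a simpler proof of these two theorems.

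\subsection{Contributions and Techniques}

We work in the model of~\cite{ccz}: identical machines, one resource, no release dates and no preemption. We prove the following.
\begin{enumerate}
\item If all demands are at most $\alpha<1$, then WSVF has ratio at most $\max\{2,\frac1{1-\alpha}\}$, which is less than $1+\frac1{1-\alpha}$ (Theorem~\ref{thm:wsvf}).
\item For arbitrary demands and every $M\ge2$, Hybrid-WSVF has ratio at most $3+1/\lfloor\frac{M+1}3\rfloor$, which is at most $4$ (Theorem~\ref{thm:hybrid}).
\item For $M=1$, a simple batching algorithm has ratio at most $10$ (Theorem~\ref{thm:single}, in the appendix). The ratio $12+\epsilon$ in~\cite{ccz} is for a different algorithm, which needs knapsack and rectangle packing subroutines.
\end{enumerate}

The proof in~\cite{ccz} bounds the optimum in three steps. It passes to a compressed non-capacitated instance, moves to a single machine by the lower bound of~\cite{eei}, and applies Smith's theorem. We replace all three steps, including the two cited theorems, by one comparison of pairs of jobs in the original instance (Claim~\ref{clm:opt}).

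To bound the start times, \cite{ccz} shows by induction that a truncated load profile of each machine stays monotone. For the high-demand jobs it cites the upper bound of~\cite{eei}. We need neither the induction nor the citation. We fix a time $t$ and look at the first job in the list that starts after $t$. This job alone shows that all machines are well loaded at time $t$, and the argument covers WSVF and WSPT together (Lemma~\ref{lem:start}).

The calculation in~\cite{ccz} gives $4+\frac3{M-1}$ when $M\equiv1\pmod 3$, so the error term it establishes is $O(1/M)$. Since our ratio never exceeds $4$, it proves the main theorem of~\cite{ccz} also with the stated error term $o(1/M)$.

\subsection{Prior Work}

The algorithms of Sections~\ref{sec:wsvf} and~\ref{sec:hybrid} are those of~\cite{ccz}, which builds on~\cite{ins}. So is the plan of comparing both the algorithm and the optimum with the volume that precedes each job. The inequalities of Lemma~\ref{lem:start} are known as well. For small demands this is \cite[Lemma~5]{ccz}, where the underlying load property is credited to~\cite{ins}, and for unit demands it is the usual list scheduling bound. Our statement numbers and comparisons refer to the May 2021 version of~\cite{ccz}; we have not seen the full text of the later conference version or of the journal version~\cite{cczj}.

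A single capacitated machine is essentially a parallel computer that runs rigid parallel jobs. In that setting, Turek et al.~\cite{turek} obtained ratio $2$ for unweighted jobs that need at most half of the processors. Schwiegelshohn et al.~\cite{smart} obtained ratio $8.53$ for general weighted jobs, so the interest of our appendix lies only in its brevity. These works use ``squashed area'' lower bounds that, like the bound of~\cite{eei}, retain half of each processing time. Claim~\ref{clm:opt} is a bound of the same kind, and this retained term accounts for our better ratios.

The proof of Claim~\ref{clm:opt} combines two known ideas. One is the pairwise comparison behind Smith's rule~\cite{smith}. The other is to order the jobs by independent random points of their execution, which Schulz and Skutella~\cite{ss} and Goemans et al.~\cite{gqssw} used to round linear programs. Here the random points appear only in the analysis, and all the algorithms are deterministic.

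\section{Formal Problem Definition}

An instance $I$ consists of $N$ jobs, all available at time $0$. Job $j$ has a processing time $p_j>0$, a demand $d_j\in(0,1]$ and a weight $w_j>0$. Its \emph{volume} is $v_j=p_jd_j$.

A schedule gives each job one of $M$ identical machines and a start time $s_j\ge0$. The job then runs on that machine during $[s_j,c_j)$, where $c_j=s_j+p_j$. The \emph{load} of a machine at time $t$ is the total demand of the jobs running on it at that time, and the schedule is feasible if no load ever exceeds $1$. In particular, a feasible schedule processes a volume of at most $Mt$ by time $t$. The cost of a schedule is $\sum_jw_jc_j$, and $C^*_M(I)$ is the least cost of a feasible schedule of $I$ on $M$ machines.

\section{WSVF Algorithm and Analysis}\label{sec:wsvf}

WSVF places the jobs one at a time and never moves a job that it has placed. All ties may be broken arbitrarily.

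\medskip
\begin{algorithm}[H]
\DontPrintSemicolon
\caption{WSVF \cite{ccz}}
Number the jobs so that $v_1/w_1\le v_2/w_2\le\dots\le v_N/w_N$.\;
\For{$j=1,\dots,N$}{
Find the earliest $t\ge0$ for which, on some machine, the load of jobs $1,\dots,j-1$ is at most $1-d_j$ throughout $[t,t+p_j)$.\;
Start job $j$ on that machine at time $s_j=t$.\;
}
\end{algorithm}
\medskip

The schedule is feasible. It can be computed in polynomial time, since each start time is either $0$ or the completion time of an earlier job.

\begin{theorem}\label{thm:wsvf}
If all demands are at most $\alpha<1$, then WSVF is a $\max\{2,\frac1{1-\alpha}\}$-approximation on any number of machines. In particular, it is a $\bigl(1+\frac1{1-\alpha}\bigr)$-approximation.
\end{theorem}

We keep the numbering of the algorithm and write
\[
V_j=\sum_{h<j}v_h
\]
for the volume that precedes job $j$. We first compare these volumes with the optimum.

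\begin{claim}\label{clm:opt}
If $c^*_1,\dots,c^*_N$ are the completion times of a feasible schedule on $M$ machines, then
\[
\sum_jw_jV_j\le M\sum_jw_j\Bigl(c^*_j-\frac{p_j}2\Bigr).
\]
\end{claim}

\begin{proof}
For any real numbers $t_1,\dots,t_N$,
\begin{equation}\label{eq:pairs}
\sum_jw_jV_j\;\le\;\sum_jw_j\sum_{h\ne j:\;t_h\le t_j}v_h .
\end{equation}
Indeed, a pair $h<j$ contributes $w_jv_h$ on the left and at least one of $w_jv_h$ and $w_hv_j$ on the right, and $w_jv_h\le w_hv_j$ by the numbering. Now draw each $t_j$ independently and uniformly from $[c^*_j-p_j,c^*_j)$. For a fixed $t\ge0$, the volume of job $h$ processed by time $t$ is $v_h\Pr[t_h\le t]$, so $\sum_hv_h\Pr[t_h\le t]\le Mt$. Hence, conditioned on $t_j$, the inner sum in~\eqref{eq:pairs} has expectation at most $Mt_j$. Since $\mathbb{E}[t_j]=c^*_j-p_j/2$, taking expectations in~\eqref{eq:pairs} proves the claim.
\end{proof}

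Next we compare the same volumes with the start times of WSVF. With Section~\ref{sec:hybrid} in mind, we let the algorithm use $m$ machines, where $m$ may differ from $M$, and we denote its cost by $C_m(I)$. We treat two kinds of instances together:
\begin{equation}\label{eq:beta}
\begin{array}{ll}
\text{(a)}&\text{all demands are at most $\alpha<1$, and we set $\beta=1-\alpha$;}\\
\text{(b)}&\text{all demands equal $1$, and we set $\beta=1$.}
\end{array}
\end{equation}
In both cases, a load that exceeds $1-d_k$ for some job $k$ is at least $\beta$. In case (b) this holds because loads are integers.

\begin{lemma}\label{lem:start}
In either case of~\eqref{eq:beta}, WSVF on $m$ machines gives $s_j\le V_j/(\beta m)$ for every job $j$.
\end{lemma}

\begin{proof}
Fix $t\in[0,s_j)$, and let $k\le j$ be the smallest index with $s_k>t$. Jobs $1,\dots,k-1$ all start by time $t$, so their load on a machine never increases after $t$. If this load were at most $1-d_k$ at time $t$ on some machine, then WSVF would have started job $k$ by time $t$. So at time $t$ these jobs, all of which precede $j$, put a load of at least $\beta$ on each of the $m$ machines. Integrating over $t\in[0,s_j)$ gives $V_j\ge\beta ms_j$.
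\end{proof}

The two inequalities combine into the main lemma.

\begin{lemma}\label{lem:main}
In either case of~\eqref{eq:beta}, and for all $m,M\ge1$,
\[
C_m(I)\le\max\Bigl\{2,\frac M{\beta m}\Bigr\}\,C^*_M(I).
\]
\end{lemma}

\begin{proof}
Let $\rho$ be this maximum, and let $c^*_j$ be the completion times of an optimal schedule on $M$ machines. Using Lemma~\ref{lem:start}, then Claim~\ref{clm:opt}, and then $\rho\ge2$, we get
\[
C_m(I)\le\sum_jw_j\Bigl(p_j+\frac\rho MV_j\Bigr)
\le\sum_jw_j\Bigl(p_j+\rho c^*_j-\frac\rho2p_j\Bigr)
\le\rho\,C^*_M(I).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wsvf}]
Apply Lemma~\ref{lem:main} in case (a) with $m=M$.
\end{proof}

The random choice in Claim~\ref{clm:opt} serves only to improve the constants. The choice $t_j=c^*_j$ in~\eqref{eq:pairs} gives $\sum_jw_jV_j\le M\,C^*_M(I)$ at once. Together with $p_j\le c^*_j$, this yields Lemma~\ref{lem:main} with the factor $1+\frac M{\beta m}$, which is exactly the factor obtained in~\cite{ccz}.

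\section{A Constant Approximation for Arbitrary Demands}\label{sec:hybrid}

Let $M\ge2$. The hybrid algorithm reserves about a third of the machines for the jobs of demand above $1/2$. It schedules these jobs by WSPT, which takes them in non-decreasing order of $p_j/w_j$ and starts each on the first machine to become free.

\medskip
\begin{algorithm}[H]
\DontPrintSemicolon
\caption{Hybrid-WSVF \cite{ccz}}
Let $\Ilow=\{j:d_j\le\frac12\}$ and $\Ihigh=\{j:d_j>\frac12\}$.\;
Run WSVF for $\Ilow$ on $M_1=\lceil\frac{2(M-2)}3\rceil+1$ machines.\;
Run WSPT for $\Ihigh$ on the other $M_2=M-M_1=\lfloor\frac{M+1}3\rfloor$ machines.\;
\end{algorithm}
\medskip

\begin{theorem}\label{thm:hybrid}
For every $M\ge2$, Hybrid-WSVF is a $\bigl(3+1/\lfloor\frac{M+1}3\rfloor\bigr)$-approximation. In particular, it is a $4$-approximation.
\end{theorem}

\begin{proof}
No two jobs of $\Ihigh$ can run together on a machine. Raising their demands to $1$ therefore does not change the feasible schedules of $\Ihigh$, and with unit demands WSVF is the same rule as WSPT. We apply Lemma~\ref{lem:main} to $\Ilow$ with $\beta=\frac12$ and $m=M_1$, and to $\Ihigh$ with $\beta=1$ and $m=M_2$. The total cost is at most
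\[
\rho\,\bigl(C^*_M(\Ilow)+C^*_M(\Ihigh)\bigr)\le\rho\,C^*_M(I),
\qquad\text{where }\rho=\max\Bigl\{2,\frac{2M}{M_1},\frac M{M_2}\Bigr\}.
\]
The inequality holds because an optimal schedule of $I$ restricts to feasible schedules of the two classes. Finally, $|M-3M_2|\le1$ gives $M\le3M_2+1$ and $2M\le3M_1+1$. Since $M_1\ge M_2\ge1$, we obtain $\rho\le3+1/M_2\le4$.
\end{proof}

The bound is nearly exact for this algorithm. Take $N$ jobs with $p_j=d_j=w_j=1$. As $N$ grows, Hybrid-WSVF pays $N^2/(2M_2)+O(N)$, while the optimum is $N^2/(2M)+O(N)$. The worst-case ratio is thus at least $M/M_2\ge3-1/M_2$. Together with Theorem~\ref{thm:hybrid}, this shows that it equals $4$ for $M=4$ and tends to $3$ as $M$ grows.

\section{Conclusions and Future Work}

The guarantees of WSVF and Hybrid-WSVF follow from two facts about the volumes $V_j$. A comparison of pairs bounds them by the optimum, and the first job that starts after a given time shows that they bound the start times.

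Two questions remain. The example in Section~\ref{sec:hybrid} shows that a limiting ratio below $3$ requires a change in the algorithm, and it is natural to ask what can be gained by letting the two classes share machines. It would also be interesting to find an equally short analysis for jobs with release dates, where the proof of Lemma~\ref{lem:start} no longer applies.

\appendix
\section*{Appendix: The single machine case}

On one machine the two classes of jobs must take turns. As in~\cite{ins,ccz}, we use batches of geometrically growing size. Here the batches are read directly from the volumes $V_j$, computed once for the whole instance, so there is no knapsack or packing problem to solve.

\medskip
\begin{algorithm}[H]
\DontPrintSemicolon
\caption{Batched-WSVF}
For $\ell\in\mathbb{Z}$, let $J_\ell=\{j:2^{\ell-1}<V_j+p_j\le2^\ell\}$.\;
\For{each nonempty batch $J_\ell$, in increasing order of $\ell$,}{
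Run the jobs of $J_\ell$ with $d_j>\frac12$ one after another.\;
Then run the other jobs of $J_\ell$ by WSVF, and wait until they are all complete.\;
}
\end{algorithm}
\medskip

\begin{theorem}\label{thm:single}
For $M=1$, Batched-WSVF is a polynomial-time $10$-approximation.
\end{theorem}

\begin{proof}
There are at most $N$ nonempty batches, so the running time is polynomial. Write $v(J_r)$ for the total volume of $J_r$. A job with $d_j>\frac12$ has $p_j<2v_j$, and Lemma~\ref{lem:start} applies to the other jobs of its batch with $m=1$ and $\beta=\frac12$. Hence every job of $J_r$ starts within $2v(J_r)$ time units of the beginning of the batch, and the batch lasts at most $2v(J_r)+2^r$.

Let $j\in J_\ell$, and let $k$ be the largest index in $\bigcup_{r\le\ell}J_r$. Then $\sum_{r\le\ell}v(J_r)\le V_k+v_k\le V_k+p_k\le2^\ell$. Therefore
\[
s_j\le2\sum_{r\le\ell}v(J_r)+\sum_{r<\ell}2^r\le3\cdot2^\ell<6(V_j+p_j).
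\]
Let $c^*_j$ be the completion times of an optimal schedule. By Claim~\ref{clm:opt} with $M=1$, and since $p_j\le c^*_j$,
\[
\sum_jw_jc_j\le\sum_jw_j(6V_j+7p_j)\le\sum_jw_j(6c^*_j+4p_j)\le10\,C^*_1(I).\qedhere
\]
\end{proof}

\end{document}
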